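# Projection and Skew in One-Round Parallel Query Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bit-level lower bounds for evaluating a conjunctive query in one parallel round require the query to be full, and the case of projections was left open. We determine the one-round load of every fixed union of conjunctive queries, with arbitrary projections and self-joins, when the database is large compared to the number $p$ of servers and the domain is large compared to the database. Given cardinalities, the load is expressed by the fractional edge packings of the minimized query and its residual queries, after existential variables that occur in a single atom are deleted. Thus detecting a triangle costs as much as listing all triangles. Given the joint frequencies of the heavy hitters, we characterize the load for every choice of these frequencies.

The lower bounds allow arbitrary messages and randomization, provided that each server reports a given non-answer with probability at most $c/p$ for a small constant $c$. They also allow any interactively computed statistics, of size up to a constant fraction of the smallest relation or frequency class. The bounds match up to a polylogarithmic factor in $p$, an additive term equal to one server's share of the input, and, when false reports are allowed, at most the length of a tuple.

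## 1 Introduction

A distributed query engine evaluates a join by shuffling the data and then computing locally. Its cost is dominated by the *load*, the largest amount of data that a server receives. For one shuffle and a full conjunctive query, this cost is well understood. The HyperCube algorithm [2] is optimal on skew-free data, and its load is given by the fractional edge packings of the query [4, 5]. Beame, Koutris and Suciu [5] showed that heavy hitters bring in the packings of *residual* queries. Maximizing over all residual queries gives the worst-case load [15].

Most queries are not full. They project variables away, or ask only whether an answer exists. The lower bounds above do not apply to them [6, Section 2.2], and their parallel complexity is posed as an open question in [15, footnote 1]. The difficulty is that the proofs count the input tuples that a server knows with certainty. A server that outputs only "true" does not have to identify any tuple. A server that may err can work from fingerprints, and need not be certain of anything.

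Later work treats aggregation over several rounds, with lower bounds for algorithms restricted to semiring operations [13], and full queries over several rounds [11]. The closest result for unrestricted messages is due to Kallaugher, Kapralov and Price [14]. They show by Fourier analysis that the fractional vertex cover number governs the size of a single sketch that detects many copies of a pattern. In our setting there may be only one copy, and the $p$ servers together receive far more than the whole input.

**Our Contribution.** We determine the one-round load of all unions of conjunctive queries, both for given cardinalities and for given heavy hitter frequencies. The main step converts an arbitrary algorithm into one that only forwards tuples. Hence, in the range of parameters below, little is gained by encoding the data, by not having to produce witnesses, or by collecting further statistics.

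**Overview of the results.** Consider the Boolean query $\exists x,y,z\; S_1(x,y),S_2(y,z),S_3(z,x)$. Give each relation $m$ random edges over a large domain, and plant one triangle. The holder of a relation cannot tell which of its edges is planted. An $L$-bit message therefore carries about $L/m$ bits of information on that edge at most.

Say that a message *reveals* the planted edge if conditioning on the edge makes the message four times more likely. This happens with probability $O(L/m)$. Suppose that one of the three messages to a server does not reveal its edge. Then the server's view is at least a quarter as likely when that edge is replaced by a random one, which destroys the triangle. The server can rarely afford to say "true" on such a view. So some server must get three revealing messages. By Finner's inequality, each server does so with probability $O((L/m)^{3/2})$, and therefore $L=\Omega(m/p^{2/3})$.

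To state the general results, fix the query and let $a$ be its maximum arity. The database has at most $N$ tuples over the domain $[n]$. **Throughout, $p$ is sufficiently large, $N\ge p^{a+1}$ and $n\ge N^4$.** Constants, including a small $c>0$, depend only on the query.

An *$\eta$-algorithm* reports each answer with probability at least $1/2$, and each of its servers reports any given non-answer with probability at most $\eta$. **We assume $\eta\le c/p$**, and put
$$\lambda=\min\{\log(1/(\eta p)),\ \log n\}.$$
The algorithm knows the *histogram* of the database, which lists the heavy hitters and their joint frequencies. Before the shuffle it may also compute $s$ bits of further statistics by any interactive protocol, at no cost.

For a conjunctive query $Q$, let $Q^\circ$ be obtained by deleting every existential variable that occurs in only one atom. Let $Q^\circ_{\mathbf x}$ be obtained by also deleting the variables $\mathbf x$. Atoms left without variables are dropped. If $\mathbf u$ is a nonzero fractional edge packing of value $u=\sum_j u_j$, and $m_j$ bounds the size of the relation in atom $j$, write
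$$L(\mathbf u,\mathbf m,p)=\Big(\prod_j m_j^{u_j}\Big/p\Big)^{1/u}.$$

**Theorem 1.1.** *Let $q$ be a minimized union of conjunctive queries. Consider databases in which each relation $S$ has at most $m_S$ tuples, where $m_S\ge p$ and $N=\sum_S m_S$. Let $L_0$ be the maximum of $L(\mathbf u,\mathbf m,p)$ over the disjuncts $Q$ and the packings of $Q^\circ$. Let $L_1$ be the maximum over the packings of all $Q^\circ_{\mathbf x}$.*

1. *On skew-free databases, every one-round $\eta$-algorithm with $s\le c\min_S m_S$ has worst-case load $\Omega(\lambda L_0)$ bits. A load of $O((L_0+N/p)\log^{a+1}p)$ tuples suffices.*
2. *On arbitrary databases, the same holds with $L_1$ in place of $L_0$.*

The content of this theorem is the lower bound. The upper bound is essentially that of [5, 15] applied to $Q^\circ$.

Our second result treats each histogram separately. An *essential pattern* is, roughly, a minimal set of tuples that implies an answer once the histogram is known (Definition 3.1). Let $m_\tau$ be the number of tuples in the histogram class $\tau$, and suppose that server $i$ receives a fraction $\varepsilon_{i,\tau}$ of them. Define
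$$L^*=\min_{\varepsilon\ge0}\ \max_i\sum_\tau m_\tau\varepsilon_{i,\tau}\qquad\text{subject to}\qquad\sum_{i=1}^p\ \min_{\mathbf u}\ \prod_{t\in W}\varepsilon_{i,\tau(t)}^{\,u_t}\ \ge 1 .\tag{1}$$
There is one constraint for each essential pattern $W$, and $\mathbf u$ ranges over the fractional edge packings of $W$.

**Theorem 1.2.** *Fix a union of conjunctive queries and a histogram. Let $m_{\min}$ be the smallest size of a nonempty class whose tuples contain a light value. Every one-round $\eta$-algorithm for the databases with this histogram, with $s\le c\,m_{\min}$, has load $\Omega(\lambda L^*/\log p)$ bits. A load of $O((L^*+N/p)\log^{a+1}p)$ tuples suffices.*

In both theorems the upper bound is attained with $s=0$, by an algorithm that never reports a non-answer and, with high probability, reports all answers. A tuple occupies $\Theta(\log n)$ bits. So for $\eta\le 1/n$ the bounds match up to a polylogarithmic factor in $p$ and the term $N/p$, which is the space needed to store the input. For larger $\eta$ the factor $\log n$ cannot appear in general, because a Boolean query can be evaluated on fingerprints of $O(\log(N/\eta))$ bits.

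Section 2 defines the model. Section 3 states two main lemmas and derives Theorem 1.1. Section 4 proves the lemmas and Theorem 1.2. Section 5 gives consequences for MapReduce, aggregates and recursive queries, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Massively Parallel Communication

We use the one-round model of [5]. *Input servers* hold the data, and each sends one message to each of $p$ *workers*. The output is the union of the tuples that the workers report. For a Boolean query, reporting the empty tuple means "true". Computation is unrestricted and random bits are public.

The load $L\ge1$ bounds the number of bits that a worker receives, including any input that it stores itself. An overlong message is replaced by a failure symbol, and its recipient reports nothing. A message thus takes at most $2^{L+1}$ values.

**Input Servers.** In the lower bounds, each relation $S$ is divided arbitrarily among $c_S$ input servers that hold nothing else. Here $c_S$ is the largest number of $S$-atoms in a disjunct. Without self-joins, one server sees the entire relation, as in [5]. An input server can simulate many smaller ones, so the bounds also hold for finer partitions. Our algorithm works for every partition.

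**Database Statistics.** Let $H$ be a set of $O(p)$ values, called *heavy*. The values in $D=[n]\setminus H$ are *light*. The *type* $\tau(t)$ of a tuple $t$ records its relation, its heavy values with their positions, and which of the other positions hold equal values. A tuple or type is *open* if it has a light position, and *closed* otherwise.

A *histogram* consists of $H$ and a count $m_\tau$ for each type, with $\sum_\tau m_\tau\le N$. A database has this histogram if its counts are as stated and no light value occurs in more than $N/p$ tuples. At most $ap$ values can exceed this threshold, so every database has a histogram. The database is *skew-free* if $H$ can be taken empty.

A histogram has $O(p^a)$ entries and determines all closed tuples. It is more detailed than the statistics of [5], because it includes the joint frequencies of heavy values even when these are small.

Further statistics are modeled by a blackboard. Before the shuffle, the input servers run any protocol that writes at most $s$ bits in total. All input servers and workers read these bits for free. Samples, sketches and filters are special cases.

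### 2.2 Conjunctive Queries

A query $q$ is a finite union of conjunctive queries without constants, each with at most $\ell$ atoms. A *witness* for a tuple $f$ is a homomorphism from a disjunct to the database that sends the head to $f$.

The query is *minimized* if no disjunct is contained in another, and every head-preserving endomorphism of a disjunct is an automorphism. Every query is equivalent to a minimized one [7, 18]. A single conjunctive query without self-joins is already minimized.

**Fractional Edge Packing.** A packing of a hypergraph gives its edges weights $u_t\ge0$ that sum to at most $1$ at each vertex. For a query, the edges are the atoms and the vertices are the variables. For a set $W$ of open tuples, the edges are the tuples and the vertices are their *light* values. All our edges are nonempty, so $u_t\le1$. We use the convention $0^0=1$.

### 2.3 Two Inequalities

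The first inequality is the packing counterpart of Friedgut's inequality [10].

**Lemma 2.1 (Finner [9]).** *Attach independent random variables to the vertices of a hypergraph. For each edge $t$, let $h_t\ge0$ be a function of the variables in $t$. For every packing $\mathbf u$,*
$$\mathbf E\prod_t h_t^{u_t}\le\prod_t(\mathbf E h_t)^{u_t}.$$

If all $h_t$ take values in $[0,1]$, then $h_t\le h_t^{u_t}$, so
$$\mathbf E\prod_t h_t\le\prod_t(\mathbf Eh_t)^{u_t}.\tag{2}$$

Next, let $X=\sum_t X_t$ be a sum of indicators, where each independent variable affects at most $B$ of them. Taking $h_t=e^{X_t}$ and $u_t=1/B$ gives $\mathbf Ee^{X/B}\le e^{(e-1)\mathbf EX/B}$. This yields a tail bound of the kind proved in [12]:
$$\Pr[X\ge2\,\mathbf EX+B\theta]\le e^{-\theta}.\tag{3}$$

We measure entropy $\mathrm H$, mutual information $\mathrm I$ and relative entropy $\mathrm{KL}$ in nats.

**Lemma 2.2.** *If an event $E$ satisfies $P(E)\ge\Lambda P'(E)$ with $\Lambda>e$, then $P(E)\le\mathrm{KL}(P\|P')/(\ln\Lambda-1)$.*

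*Proof.* Put $\alpha=P(E)$. Data processing gives $\mathrm{KL}(P\|P')\ge\alpha\ln\Lambda+(1-\alpha)\ln(1-\alpha)\ge\alpha\ln\Lambda-\alpha$. ∎

## 3 Simple Database Statistics

### 3.1 Patterns and Plans

Fix a histogram. A *pattern* is a set $W$ of open tuples with at most $m_\tau$ tuples of each type $\tau$. The database $\mathrm{pad}(W)$ consists of $W$, the closed tuples of the histogram, and enough *filler* tuples to reach all the counts. The light values of a filler are *fresh*: they occur in no other tuple, and differ from all values otherwise under discussion. Thus $\mathrm{pad}(W-t)$ is obtained from $\mathrm{pad}(W)$ by replacing $t$ with a filler of the same type.

**Definition 3.1.** A nonempty pattern $W$ is *essential* if some tuple $f$, made of heavy values and values of $W$, satisfies
$$f\in q(\mathrm{pad}(W))\qquad\text{and}\qquad f\notin q(\mathrm{pad}(W-t))\ \text{ for all }t\in W.$$

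This adapts the minimal valuations of Ameloot et al. [3] to a setting where the histogram supplies part of a witness. Every witness for $f$ in $\mathrm{pad}(W)$ uses all of $W$. Hence $|W|\le\ell$, and $W$ has at most $c_S$ tuples of each relation $S$. Up to renaming light values, there are $p^{O(1)}$ essential patterns.

For a nonnegative vector $\varepsilon$ indexed by the open types, let
$$\mathrm{cov}(\varepsilon,W)=\min_{\mathbf u}\prod_{t\in W}\varepsilon_{\tau(t)}^{\,u_t},$$
where $\mathbf u$ ranges over the packings of $W$. This quantity is at most $1$ and is monotone in $\varepsilon$. Lowering entries above $1$ to $1$ does not change it.

The *cost* of an array $(\varepsilon_1,\dots,\varepsilon_p)$ is $\max_i\sum_\tau m_\tau\varepsilon_{i,\tau}$. The array is a *plan* if $\sum_i\mathrm{cov}(\varepsilon_i,W)\ge1$ for every essential $W$. The quantity $L^*$ in (1) is the least cost of a plan.

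The next two lemmas turn plans into algorithms and algorithms into random arrays that behave like plans. They are proved in Section 4.

**Lemma 3.2 (Routing).** *Given a plan of cost $L$, there is a one-round algorithm with $s=0$ that routes each tuple separately and never reports a non-answer. For any constant $\gamma$, with probability at least $1-p^{-\gamma}$, it reports all answers and has load $O((L+N/p)\log^{a+1}p)$ tuples.*

**Lemma 3.3 (Extraction).** *Suppose that an $\eta$-algorithm for the given histogram has load $L$, with $\eta\le c/p$ and $s\le c\,m_{\min}$. Then there is a random array $(\varepsilon_1,\dots,\varepsilon_p)$, whose cost is always $O(L/\lambda)$, such that every essential pattern $W$ satisfies*
$$\mathbf E\,\min\Big\{1,\sum_i\mathrm{cov}(\varepsilon_i,W)\Big\}=\Omega(1).$$

### 3.2 Proof of Theorem 1.1

We first show that essential patterns and residual queries give rise to the same packings.

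**Lemma 3.4.** *Let $W$ be essential. There are a disjunct $Q$, a set $\mathbf x$ of variables, and a relation-preserving injection from $W$ to the atoms of $Q^\circ_{\mathbf x}$, under which every packing of $W$ becomes a packing of $Q^\circ_{\mathbf x}$. If $H=\emptyset$, then $\mathbf x=\emptyset$.*

*Proof.* Let $\varphi:Q\to\mathrm{pad}(W)$ be a witness for the tuple $f$ of Definition 3.1. Let $\mathbf x$ consist of the variables of $Q^\circ$ that $\varphi$ sends into $H$.

Each $t\in W$ is the image of an atom that survives in $Q^\circ_{\mathbf x}$. Otherwise, in every atom mapped to $t$, the light values would be taken only by existential variables private to that atom. We could then remap these atoms to the filler that replaces $t$, and obtain $f\in q(\mathrm{pad}(W-t))$.

Choose one such atom for each $t$ and give it weight $u_t$. For a variable $v$ of $Q^\circ_{\mathbf x}$, the chosen atoms containing $v$ correspond to tuples containing the light value $\varphi(v)$. Their weights therefore sum to at most $1$. ∎

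**Lemma 3.5.** *Let $q$ be minimized, let $Q$ be a disjunct, and let $\mathbf x$ be a set of variables of $Q^\circ$ such that $Q^\circ_{\mathbf x}$ has an atom. There is a histogram with $H=\mathbf x$ and at most $m_S$ tuples in each relation $S$, in which the atoms surviving in $Q^\circ_{\mathbf x}$ form an essential pattern. This pattern has the same packings as $Q^\circ_{\mathbf x}$, and every nonempty open type of $S$ has $\lfloor m_S/\ell\rfloor$ tuples.*

*Proof.* Regard the variables of $Q$ as values and its atoms as tuples, and put $H=\mathbf x$. Give count $1$ to the closed types occurring in $Q$, count $\lfloor m_S/\ell\rfloor$ to the open types of $S$ occurring in $Q$, and count $0$ to the rest. Let $W$ be the set of surviving atoms and let $f$ be the head. Private existential variables add only the redundant constraints $u_t\le1$, so the packings agree.

Every open atom outside $W$ can be mapped to a filler of its type. Hence $f\in q(\mathrm{pad}(W))$.

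Suppose that $\varphi:Q'\to\mathrm{pad}(W-t)$ is a witness for $f$. Let $\rho:\mathrm{pad}(W-t)\to Q$ fix the values that are not fresh and send each filler to an atom of its type. Then $\alpha=\rho\varphi$ is a head-preserving homomorphism from $Q'$ to $Q$. Since $q$ is minimized, $Q'=Q$ and $\alpha$ is an automorphism. In particular, $\alpha$ permutes the variables of $Q^\circ$, and $\varphi$ is injective on atoms.

A variable $v$ of $Q^\circ$ is free or occurs in two atoms. In either case $\varphi(v)$ is not fresh, so $\varphi(v)=\alpha(v)$. Now $t$ contains a variable $y$ of $Q^\circ$ outside $\mathbf x$. The tuple $\varphi(\alpha^{-1}(t))$ therefore contains $y$, which is light and not fresh. So this tuple lies in $W-t$ and is fixed by $\rho$. But its image under $\rho$ is $t$, a contradiction. ∎

*Proof of Theorem 1.1.* For the upper bounds, let $L$ be $L_0$ or $L_1$, and put $\varepsilon_{i,\tau}=L/m_S$ for every open type $\tau$ of $S$. The cost is $O(L)$. By Lemma 3.4 and the definition of $L$, every essential pattern has $\mathrm{cov}(\varepsilon_i,W)\ge1/p$. So the array is a plan, and Lemma 3.2 applies.

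For the lower bounds, fix a nonzero packing $\mathbf u$ of $Q^\circ_{\mathbf x}$, with $\mathbf x=\emptyset$ in part 1. Scaling $\mathbf u$ up increases $L(\mathbf u,\mathbf m,p)$. We may therefore assume that some constraint is tight, so that $u\ge1$. Apply Lemma 3.3 to the histogram and pattern of Lemma 3.5. For an algorithm of load $L$, every nonempty open type of $S$ has $\varepsilon_{i,\tau}\le CL/(\lambda m_S)$ for a constant $C$. Hence
$$p\prod_j\Big(\frac{CL}{\lambda m_j}\Big)^{u_j}=\Omega(1),$$
which gives $L=\Omega(\lambda\,L(\mathbf u,\mathbf m,p))$. ∎

**Example 3.6.** When all relations have size $m$, the theorem gives the following values.

| Query | $L_0$ | $L_1$ |
|---|---|---|
| $\exists x,y,z\ S_1(x,y),S_2(y,z),S_3(z,x)$ | $m/p^{2/3}$ | $m/p^{1/2}$ |
| $\exists x,y\ S_1(x),S_2(x,y),S_3(y)$ | $m/p^{1/2}$ | $m/p^{1/2}$ |
| $q(x,y)=\exists z\ S_1(x,z),S_2(y,z)$ | $m/p$ | $m/p^{1/2}$ |
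| $q(z)=\exists x,y\ S_1(x,z),S_2(y,z)$ | $m/p$ | $m/p$ |

## 4 Complex Database Statistics

For a particular histogram, projection can save more than it does in the worst case.

**Example 4.1.** Let $q(z)=\exists x,y\ S(z,x),A(x),T(z,y),B(y)$, so that $q^\circ=q$. Suppose that each of the types $S(h,*)$, $A(*)$, $T(h,*)$ and $B(*)$ has $m$ tuples, where $h$ is heavy and $*$ marks a light position. The pattern $\{S(h,x),A(x),T(h,y),B(y)\}$ is essential, and $L^*=\Theta(m/\sqrt p)$.

Now add two closed tuples $S(h,h')$ and $A(h')$. The only essential pattern becomes $\{T(h,y),B(y)\}$, and $L^*=\Theta(m/p)$. For the full join, $L^*$ remains $\Theta(m/\sqrt p)$.

### 4.1 The Algorithm

We prove Lemma 3.2. A type may occur in many patterns, and each pattern calls for different HyperCube shares. We avoid choosing shares by testing only the *product* of a tuple's hash values.

First move every entry of the plan to the nearest point of $[1/p,1]$. The result is a plan of cost at most $L+N/p$. Let $R=C\log p$ for a large constant $C$. Hash each light value $v$ to a uniformly random bucket $b(v)\in[p]$. For each worker $i$, repetition $r\in[R]$, bucket $b$ and *color* $\chi\in[a\ell]$, draw an independent uniform number $h_{i,r}(b,\chi)\in[0,1]$.

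1. Send each tuple of type $\tau$ to all workers with probability $\min\{1,R/m_\tau\}$.
2. Let $t$ be an open tuple with distinct light values $v_1,\dots,v_d$. Send $t$ to worker $i$ if, for some $r$ and some distinct colors $\chi_1,\dots,\chi_d$,
$$\prod_{j=1}^d h_{i,r}(b(v_j),\chi_j)\le\varepsilon_{i,\tau(t)}.\tag{4}$$
3. Each worker evaluates $q$ on the tuples it received.

Since $q$ is monotone, no non-answer is reported.

**Every essential pattern reaches a worker.** Fix an essential pattern $W$, an assignment of buckets to its light values, and distinct colors for these values. Consider the linear program
$$\text{minimize }\sum_v e_v\quad\text{subject to}\quad e_v\ge0,\qquad\sum_{v\in t}e_v\ge\ln(1/\varepsilon_{i,\tau(t)})\ \ (t\in W),$$
where $v$ ranges over the light values. Its dual maximizes $\sum_tu_t\ln(1/\varepsilon_{i,\tau(t)})$ over the packings of $W$. So the optimum is $\ln(1/\mathrm{cov}(\varepsilon_i,W))$.

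Take an optimal solution. If the hash of every $v$ is at most $\exp(-e_v)$, then (4) holds for all of $W$. The colors make these hashes independent, so this event has probability $\mathrm{cov}(\varepsilon_i,W)$. It fails for all pairs $(i,r)$ with probability at most $\exp(-R\sum_i\mathrm{cov}(\varepsilon_i,W))\le e^{-R}$.

There are $p^{O(1)}$ choices of pattern and buckets. With high probability, therefore, every essential pattern contained in the database is received in full by some worker. Also with high probability, step 1 gives all workers a representative of every nonempty type, including every closed tuple.

**Every answer is reported.** Let $f$ be an answer, and consider the open tuples of one witness. Choose a minimal subset $W$ of them with $f\in q(\mathrm{pad}(W))$. Then $W$ is empty or essential, so some worker receives it. Sending each filler to the representative of its type maps $\mathrm{pad}(W)$ homomorphically into that worker's data, and fixes $f$. So the worker reports $f$.

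**The load.** Step 1 contributes $O(p^a\log p)$ tuples with high probability, which is within the bound because $N\ge p^{a+1}$.

Each light value occurs in at most $N/p$ tuples. By a Chernoff bound, with high probability every bucket meets $O((N/p)\log p)$ tuples. Fix such buckets and a worker $i$. Let $X$ count the triples (tuple, repetition, coloring) that satisfy (4).

A product of $d$ independent uniform numbers is at most $\varepsilon$ with probability $\varepsilon\sum_{j<d}\ln^j(1/\varepsilon)/j!$. For $\varepsilon\ge1/p$ this is $O(\varepsilon\log^{a-1}p)$. Hence $\mathbf EX=O((L+N/p)\log^ap)$. Each number $h_{i,r}(b,\chi)$ affects $O((N/p)\log p)$ of the indicators. Inequality (3) with $\theta=O(\log p)$, and a union bound over the workers, complete the proof. ∎

### 4.2 The Lower Bound

We prove Lemma 3.3. The comparison of planted and unplanted inputs is in the spirit of the corruption argument for set disjointness [17]. The conditioning in Step 2 resembles correlation rounding [16]. The array is defined from a run on data with nothing planted, so one array serves all patterns.

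**Step 1: the null distribution.** For each open type $\tau$ of a relation $S$, create $m_\tau$ *slots*. Deal them as evenly as possible to the $c_S$ servers of $S$, taking the servers in a random order, independently for each type. Call the result the *layout*. If server $k$ gets $m_{k,\tau}>0$ slots, then $m_{k,\tau}\ge m_\tau/(2\ell)$. Below we consider only such pairs $(k,\tau)$. Closed tuples go to a fixed server of their relation.

A tuple of type $\tau$ is specified by the vector of its $d_\tau$ distinct light values. In the *null distribution* $P$, each slot receives an independent uniform vector from $D^{d_\tau}$. The sampled values may collide. We extend the algorithm arbitrarily to such inputs, keeping the bounds $s$ and $L$. In every experiment below at most $a(N+\ell)$ values are sampled, so a collision has probability at most $\xi=O(N^2/n)$. Put
$$\Lambda=\frac1{32\,\ell\,p\,(\eta+\xi)}.$$
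Our assumptions give $p\xi=O(n^{-3/8})$ and $p\eta\le c$. Hence $\Lambda>e$ and $\ln\Lambda-1=\Omega(\lambda)$.

Fix the layout and the random bits of the algorithm. Let $X_k$ be the input of server $k$, and let $\mu_{k,i}$ be its message to worker $i$. Under any conditioning, this message has entropy at most $2L$. Let $Z_{k,\tau}$ be the content of a uniformly chosen slot of type $\tau$ at server $k$. Unless stated otherwise, probabilities refer to $P$.

**Step 2: completing the blackboard.** The blackboard may be much longer than $L$, and a short message could unlock much of it. For the analysis, we publish every message that does so.

The inputs that reach a node $v$ of the blackboard protocol tree form a product set $\prod_kA_k(v)$. So the $X_k$ are independent given $v$. Extend the tree as follows. Whenever a leaf $v$ has a pair $k,i$ with
$$\sum_\tau m_{k,\tau}\,\mathrm I(Z_{k,\tau};\mu_{k,i}\mid v)>4L,$$
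server $k$ announces $\mu_{k,i}$ at $v$. The messages themselves are still computed from the original blackboard. No message is announced twice on a path, so the process ends. The nodes of the extended tree still correspond to product sets.

Let $\pi$ be the leaf reached in the extended tree, and let $\nu$ be the expected number of announcements. Put $\Phi=\sum_{k,\tau}m_{k,\tau}\,\mathrm I(Z_{k,\tau};\pi)$. Then
$$4L\nu\ \le\ \Phi\ \le\ \mathrm H(\pi)\ \le\ s+2L\nu .$$
The first and last inequalities are the chain rule along the tree. For the middle one, convexity bounds $\Phi$ by the sum, over all slots, of the information that $\pi$ has on that slot. This sum is at most $\mathrm H(\pi)$ because the slots are independent.

It follows that $2L\nu\le s$ and $\Phi\le2s$. We have thus obtained
$$\mathrm I(Z_{k,\tau};\pi)\le\frac{2s}{m_{k,\tau}}\le4\ell c,\tag{5}$$
$$\sum_\tau m_{k,\tau}\,\mathrm I(Z_{k,\tau};\mu_{k,i}\mid v)\le4L\qquad\text{for every leaf $v$ and all }k,i.\tag{6}$$

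**Step 3: the array.** For a node $v$ and a vector $z$, let
$$r_{k,\tau}(v,z)=\frac{P(v\mid Z_{k,\tau}=z)}{P(v)}=\frac{P(X_k\in A_k(v)\mid Z_{k,\tau}=z)}{P(X_k\in A_k(v))}.$$
This ratio is $1$ at the root, and it changes only when server $k$ speaks. By Bayes' rule, it is also the density of $Z_{k,\tau}$ given $v$, relative to the uniform distribution.

At a leaf $v$, say that a value $\mu$ of $\mu_{k,i}$ *reveals* $z$ if
$$P(\mu\mid v,Z_{k,\tau}=z)>\Lambda\,P(\mu\mid v).$$
Let $g_{i,k,\tau}(v,z)$ be the probability that $\mu_{k,i}$ reveals $z$, given $v$ and $Z_{k,\tau}=z$. Set it to $0$ if this condition is impossible. Apply Lemma 2.2 for each $z$ and average. With $z$ uniform, we get
$$\mathbf E_z\big[r_{k,\tau}(v,z)\,g_{i,k,\tau}(v,z)\big]\le\frac{\mathrm I(Z_{k,\tau};\mu_{k,i}\mid v)}{\ln\Lambda-1}.\tag{7}$$

Define $\varepsilon_{i,\tau}(v)$ as the sum over $k$ of the left side of (7). There are $O(1)$ input servers and $m_\tau\le2\ell m_{k,\tau}$, so by (6) this array has cost $O(L/\lambda)$. The random array of the lemma is $\varepsilon(\pi)$. Its randomness comes from the layout, the algorithm's random bits, and $\pi$ drawn under $P$.

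**Step 4: planting a pattern.** Let $W$ be essential, with $f$ as in Definition 3.1. Assign to each $t\in W$ a server $k(t)$ of its relation, using distinct servers for distinct tuples. The layout *fits* if each $k(t)$ has a slot of type $\tau(t)$.

The servers having a slot of type $\tau$ form a uniformly random set of size $\min\{c_S,m_\tau\}$, and $W$ has at most that many tuples of type $\tau$. So the layout fits with probability at least $2^{-\ell^2}$. Fix a layout that fits, and abbreviate the index pair $(k(t),\tau(t))$ to $t$.

Replace the light values of $W$ by independent uniform elements of $D$, collectively denoted $\mathbf y$. This turns each $t$ into a uniform vector $z_t$, and turns $f$ into a tuple $f_{\mathbf y}$. We use the following input distributions.

- In $Y$, draw the input from $P$. Then, for every $t\in W$, overwrite a uniformly chosen slot of type $\tau(t)$ at server $k(t)$ by $z_t$.
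- In $Y_t$, do the same, but skip the overwriting for $t$.

Unless values collide, these inputs are renamed copies of $\mathrm{pad}(W)$ and $\mathrm{pad}(W-t)$, and they have the given histogram. So, averaging over the random bits, $f_{\mathbf y}$ is reported under $Y$ with probability at least $1/2-\xi$. Under $Y_t$, each worker reports it with probability at most $\eta+\xi$.

Given $\mathbf y$, the inputs of the servers are independent under $Y$, and server $k(t)$ has its null law conditioned on $Z_t=z_t$. Hence
$$Y(v\mid\mathbf y)=P(v)\prod_{t\in W}r_t(v,z_t).\tag{8}$$
Given $\mathbf y$ and a leaf $v$, the messages to worker $i$ are independent. The message from $k(t)$ has law $P(\,\cdot\mid v,Z_t=z_t)$, and the other messages have law $P(\,\cdot\mid v)$. The same description holds for $Y_t$, except that the factor $r_t$ is absent and the message from $k(t)$ has law $P(\,\cdot\mid v)$.

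Call a run *exposed* if $r_t(v,z_t)>4$ for some $t\in W$ and some node $v$ on its path. Whenever $f_{\mathbf y}$ is reported under $Y$, one of the following three events occurs.

*(i) The run is exposed.* Consider the first node at which this happens. Only one server has just spoken, so one ratio exceeds $4$ and the others are at most $4$. Let $E_t(z)$ be the set of leaves whose path has a node with $r_t(v,z)>4$. Summing (8) over the first such nodes bounds the probability of exposure by
$$4^{\ell-1}\sum_{t\in W}\mathbf E_z\,P(\pi\in E_t(z)\mid Z_t=z).$$
Summing over the same nodes also shows that $P(\pi\in E_t(z)\mid Z_t=z)\ge4P(\pi\in E_t(z))$. By Lemma 2.2, the term for $t$ is at most $\mathrm I(Z_t;\pi)/(\ln4-1)$. By (5), event (i) has probability at most $1/8$ when $c$ is small enough.

*(ii) The run is not exposed, some worker $i$ reports $f_{\mathbf y}$, and for some $t$ the message $\mu_{k(t),i}$ does not reveal $z_t$.* Fix $i$ and $t$. The event is determined by the random bits, $\mathbf y$, $\pi$ and the messages to worker $i$. By (8) and the description after it, each outcome in the event is at most $4\Lambda$ times as likely under $Y$ as under $Y_t$. Summing over $i$ and $t$, event (ii) has probability at most $p\ell\cdot4\Lambda(\eta+\xi)=1/8$.

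*(iii) The run is not exposed, and for some worker $i$ every message $\mu_{k(t),i}$ reveals $z_t$.* Fix the random bits. For a leaf $v$, define
$$\hat g_{i,t}(z)=\tfrac14\,r_t(v,z)\,g_{i,t}(v,z)\,\mathbf 1[r_t(v,z)\le4].$$
This function takes values in $[0,1]$, and its mean is at most $\varepsilon_{i,\tau(t)}(v)$. By (8) and a union bound over the workers, the probability that (iii) occurs and $\pi=v$ is at most
$$P(v)\ \mathbf E_{\mathbf y}\Big[\prod_t r_t\mathbf 1[r_t\le4]\cdot\min\Big\{1,\sum_i\prod_tg_{i,t}\Big\}\Big]\ \le\ 4^\ell P(v)\min\Big\{1,\sum_i\mathbf E_{\mathbf y}\prod_t\hat g_{i,t}(z_t)\Big\}.$$
Here we moved the factor $\prod_t(r_t/4)\mathbf 1[r_t\le4]\le1$ inside the minimum and then used Jensen's inequality. The coordinates of $\mathbf y$ are independent, so (2) gives
$$\mathbf E_{\mathbf y}\prod_t\hat g_{i,t}(z_t)\le\mathrm{cov}(\varepsilon_i(v),W).$$

Adding the three bounds, we obtain for every layout that fits
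$$\frac12-\xi\ \le\ \frac18+\frac18+4^\ell\ \mathbf E\min\Big\{1,\sum_i\mathrm{cov}(\varepsilon_i(\pi),W)\Big\}.$$
Since $\xi\le1/8$, the expectation, taken over all layouts, is at least $2^{-\ell^2}4^{-\ell}/8$. This proves Lemma 3.3. ∎

### 4.3 Proof of Theorem 1.2

The upper bound is Lemma 3.2 applied to an optimal plan. For the lower bound we turn the random array into a plan. We claim that for any nonnegative vectors $\varepsilon^1,\dots,\varepsilon^R$,
$$\mathrm{cov}\Big(\sum_r\varepsilon^r,W\Big)\ge\min\Big\{1,\sum_r\mathrm{cov}(\varepsilon^r,W)\Big\}.\tag{9}$$
The minimum on the left is attained at a vertex $\mathbf u$ of the packing polytope. If $\mathbf u=0$, its value is $1$. Otherwise some packing constraint is tight, so $\sum_tu_t\ge1$. Hölder's inequality then gives $\prod_t(\sum_r\varepsilon^r_{\tau(t)})^{u_t}\ge\sum_r\prod_t(\varepsilon^r_{\tau(t)})^{u_t}$, which proves (9).

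Draw $R=O(\log p)$ independent arrays from Lemma 3.3. For each essential $W$, a Chernoff bound gives
$$\sum_r\min\Big\{1,\sum_i\mathrm{cov}(\varepsilon^r_i,W)\Big\}\ge1$$
except with probability $e^{-\Omega(R)}$. There are $p^{O(1)}$ patterns, so some choice of arrays works for all of them. By (9), the sum of these arrays is a plan. Its cost is $O(L\log p/\lambda)$, and therefore $L=\Omega(\lambda L^*/\log p)$. ∎

**Example 4.2.** The skew bound of [5] can be read off from (1), now for an arbitrary head. Let $Q$ have no self-joins. Suppose that in every relation the positions of the variables $\mathbf x$ hold heavy values and all other positions hold light values. Let $\mathbf u$ be a packing of $Q^\circ_{\mathbf x}$ whose weights sum to at least $1$ at each variable of $\mathbf x$.

Consider an assignment $\mathbf h$ to $\mathbf x$ with positive frequency $m_j(\mathbf h)$ in every atom. The atoms of $Q^\circ_{\mathbf x}$, instantiated at $\mathbf h$, form an essential pattern, because a filler can match neither a shared light variable nor a free one. Multiply the constraint for this pattern by $\prod_jm_j(\mathbf h)^{u_j}$ and sum over $\mathbf h$. Friedgut's inequality [10] bounds the contribution of each worker by $(L^*)^u$. Hence
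$$L^*\ge\Big(\frac1p\sum_{\mathbf h}\prod_jm_j(\mathbf h)^{u_j}\Big)^{1/u}.$$

## 5 Map-Reduce, Aggregates and Recursion

**Map-Reduce.** In the model of Afrati et al. [1], a mapper forwards each tuple without looking at any other, and a reducer reports what follows from the tuples it holds. The algorithm of Section 4.1 is a randomized algorithm of this kind. Theorem 1.2 therefore shows that the restriction costs little.

**Corollary 5.1.** *Under the hypotheses of Theorem 1.2, any $\eta$-algorithm with load $L$ bits can be replaced by one that uses only the histogram, forwards tuples separately, and with high probability finds a witness for every answer. Its load is $O((L\log p/\lambda+N/p)\log^{a+1}p)$ tuples.*

**Aggregates.** Suppose that the workers output nonnegative partial counts. Suppose also that, with probability at least $1-c/p$, their sum approximates the size of a join within some finite factor. Reading a positive count as "true" gives an $\eta$-algorithm for the Boolean version of the join, with $\eta=c/p$. So the lower bounds for that Boolean query apply, however coarse the approximation is.

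**Recursion.** The proof of Lemma 3.3 used only two facts: the query is invariant under renaming values, and the tuples of $W$ can be put on distinct servers. It therefore applies to any Boolean query that is preserved by homomorphisms, such as a Boolean Datalog query without constants or inequalities.

**Theorem 5.2.** *Let $q$ be a Boolean query over a finite schema that is preserved by homomorphisms. Let the input be partitioned arbitrarily among $p$ input servers, with its histogram known. If $q$ is equivalent to a union of conjunctive queries, then one round with load $O(N/p^\delta)$ tuples suffices for some $\delta>0$. Otherwise, for every fixed $\delta>0$, every one-round $\eta$-algorithm with $\eta\le p^{-2}$ and $s=0$ has worst-case load $\Omega_\delta(\lambda N/p^\delta)$ bits.*

*Proof.* The first claim follows from Theorem 1.1.

For a set $T$ of types, write $W+T$ for $W$ together with the closed tuples in $T$ and one filler of each open type in $T$. Let $A$ be any database satisfying $q$, take $H=\emptyset$, and let $T$ be the set of types in $A$. Choose a minimal $W\subseteq A$ such that $W+T$ satisfies $q$. The database $W+T$ maps homomorphically to $A$. So if $|W|$ is bounded over all $A$, then $q$ is the union of the finitely many conjunctive queries $W+T$.

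Otherwise, fix an integer $r\ge\max\{2,1/\delta\}$ and take $W$ sufficiently large. By the sunflower lemma [8] and the pigeonhole principle, $W$ contains $r$ tuples whose value sets pairwise intersect in the same set $H'$, and which have the same type relative to $H'$.

Make $H'$ the heavy set. Put $B=W+T$, and let $T'$ be the set of types of $B$ relative to $H'$. Choose a minimal set $W'$ of open tuples of $B$ such that $W'+T'$ satisfies $q$.

We claim that $W'$ contains each tuple $t$ of the sunflower. Since $r\ge2$, every type in $T'$ still occurs in $B-t$. If $t\notin W'$, then $W'+T'$ maps homomorphically to $B-t=(W-t)+T$, which contradicts the minimality of $W$.

The sunflower tuples share no light values, so $W'$ has a packing of value $r$. Give each open type in $T'$ a count of $\Theta(N)$, and each closed type in $T'$ the count $1$. Then $W'$ is essential. Apply Lemma 3.3 to $W'$, with $\ell=|W'|$ and $\ell$ input servers for each relation. It gives $p\,(CL/(\lambda N))^r=\Omega(1)$, and hence $L=\Omega(\lambda N/p^{1/r})$. ∎

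## 6 Conclusions

For large databases over large domains, fractional edge packings govern the one-round load of every union of conjunctive queries. In the worst case, projection helps only through query minimization and the deletion of existential variables that occur in one atom. For a given histogram, any further saving is captured by the essential patterns.

Our proofs leave three questions open. First, the lower bounds need each worker to report a false answer with probability $O(1/p)$. They do not cover workers that err with constant probability in a correlated way, or outputs that are combined with cancellation. Second, they need a large domain, and dense databases may behave differently. Third, program (1) has size polynomial in $p$, but we do not know how hard it is to approximate.
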